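# On the Secrecy Capacity of Three-Layer 1-2-1 Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milanian, Jeong and Cardone showed that, on a 1-2-1 atomic network with enough terminal beams, the secrecy capacity is attained by forwarding over edge-disjoint paths. We ask how much of this survives when the three layers of relays are connected arbitrarily. Edges have unit capacity, the beam schedule is fixed, only the source has randomness, each terminal has $M$ beams, and any $K$ edges may be tapped. Their scheme achieves the value of a flow minus $K$ times its largest edge load. We prove that no code improves on the best such rate by more than the factor $1+\mu(K-\mu)/(K+1)$, where $\mu=\min\{M-1,\lfloor K/2\rfloor\}$, and that this factor is attained for all $K$ and $M$. We then show that forwarding itself can be far from optimal. For every $\eta>0$ and all large $K$, there is a three-layer network, with $M$ large, on which forwarding achieves a rate of at most $2$, while linear coding in the middle layer achieves $K^{1/8-\eta}$.

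## I. Introduction

The 1-2-1 model [1] describes millimeter wave networks, in which a link works only while its two ends point beams at each other. Agarwal et al. [2] observed that steering the beams over many paths limits what an eavesdropper on $K$ edges can collect. Their bounds on the secrecy capacity do not match in general.

Milanian, Jeong and Cardone [3] closed the gap for *atomic* networks whose terminals have enough beams. These networks have three layers of relays, and no two middle relays share a neighbor. The optimal scheme has two features. First, the relays only *forward* packets. Second, the scheme is *balanced*: it caps the load of every edge and spends $K$ times this cap on keys.

In this work, we keep the three layers and the unit capacities, and we let middle relays share neighbors. As in [2], the schedule is fixed and only the source has randomness. Our contribution is as follows.

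1. We derive an upper bound on the secrecy capacity from a pair of cuts. On three-layer networks, it generalizes the converses of [2] and [3].
2. We determine, for all $K$ and $M$, the largest factor by which the capacity can exceed the best balanced rate. It is about $K/4$ when $M$ is large. The bound fails with four layers.
3. We construct three-layer networks, with $K$ and $M$ large, on which every forwarding scheme loses a factor of at least $K^{1/8-o(1)}$.

Thus, neither feature extends to all three-layer networks, even up to a constant factor. We do not know the best exponent in the third result.

A lower bound based on capped edge loads appears in [4]. The two rates that we compare with the capacity are also studied in the theory of robust flows [5], [6]. Bertsimas, Nasrabadi and Orlin [7] proved that, in networks with arbitrary capacities, their worst-case ratio is $1+\lfloor K/2\rfloor\lceil K/2\rceil/(K+1)$. We borrow from [7] the use of two tight cuts, and our extremal network realizes their ratio with unit capacities. Their result compares two flows. What is new here is the converse against arbitrary, possibly nonlinear, relay operations, and the dependence on $M$.

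Coding at relays is known to help in wired networks with unequal capacities or restricted wiretap sets [8]. Cheng and Tan [9] showed that it can reduce the key size even with one relay, again for restricted wiretap sets. In our setting, the capacities are equal, every set of $K$ edges may be tapped, and the depth is fixed. Most of our construction serves to overcome these three constraints. The general idea of steering an adversary by auxiliary traffic appears in [8] and [10].

**Paper organization.** Section II gives the model and the known results. Section III states our results, and Section IV proves them. Two lemmas are proved in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$, $[x]^+=\max\{0,x\}$ and $T_{\mathcal S}=(T_w:w\in\mathcal S)$. The indicator vector of $\mathcal S$ is $\mathbf 1_{\mathcal S}$, and $\mathbb F_q$ is the field with $q$ elements.

## II. System Model and Known Results

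A source $\mathsf S$ communicates with a destination $\mathsf D$ over a directed acyclic graph. An active edge carries one bit per network use. In each use, a relay may activate at most one incoming and one outgoing edge, and each terminal may activate at most $M\ge1$ edges. The schedule of active edges is fixed in advance. The source may randomize. A relay may send any deterministic function of what it has received.

The destination must decode a uniform message $W$ of $nR$ bits with zero error after $n$ uses. For a given $K\ge1$, we require
$$I(W;T_{\mathcal Z})\le\varepsilon\quad\text{for every set $\mathcal Z$ of at most $K$ edges},\tag{1}$$
where $T_{\mathcal Z}$ is everything sent over $\mathcal Z$. The secrecy capacity $\mathsf C_s$ is the supremum of the rates achievable as $n\to\infty$. Our schemes have $\varepsilon=0$, and our converses need only $\varepsilon=o(n)$.

**Definition 1.** A *three-layer network* has relay layers $\mathcal L_1,\mathcal L_2,\mathcal L_3$. There is one edge from $\mathsf S$ to each relay of $\mathcal L_1$, and one from each relay of $\mathcal L_3$ to $\mathsf D$. The other edges go from $\mathcal L_1$ to $\mathcal L_2$ or from $\mathcal L_2$ to $\mathcal L_3$, and are arbitrary.

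We call the relays of $\mathcal L_1\cup\mathcal L_3$ *outer*. To *tap an outer relay* is to tap the edge that joins it to a terminal.

Let $H_e$ and $H_v$ be the largest numbers of edge-disjoint and vertex-disjoint paths from $\mathsf S$ to $\mathsf D$. For $K\le H_e$, it is shown in [2] that
$$\min\{M,H_v\}\Big(1-\frac K{H_v}\Big)\le \mathsf C_s\le\min\{M,H_e\}\Big(1-\frac K{H_e}\Big).\tag{2}$$
In a three-layer atomic network, the $i$th middle relay has $h_i$ private neighbors on each side, with $h_1\ge\dots\ge h_{H_v}$. For $M\ge H_v$ and $K<H_e$, the result of [3] reads
$$\mathsf C_s=j-\frac{K-\sum_{i>j}h_i}{h_j},\qquad\text{where }\sum_{i>j}h_i\le K<\sum_{i\ge j}h_i.\tag{3}$$

A *flow* $x$ assigns a rate $x_p\ge0$ to each path $p$ from $\mathsf S$ to $\mathsf D$. Its total value $|x|$ must be at most $M$, and the rate through each relay must be at most $1$. With $x(e)$ the rate through edge $e$, we define the *balanced rate* and the *forwarding rate* as
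$$R_{\rm b}=\max_x\Big(|x|-K\max_e x(e)\Big),\qquad R_{\rm f}=\max_x\min_{|\mathcal Z|\le K}\sum_{p:\,p\cap\mathcal Z=\varnothing}x_p.\tag{4}$$
Clearly $R_{\rm b}\le R_{\rm f}$. The schemes behind (2) and [3, Theorem 1] put equal rates on edge-disjoint paths, so their rates are at most $R_{\rm b}$.

In a *forwarding scheme*, each bit sent by a relay is a copy of a received bit, selected by a fixed rule. In a *linear scheme* of length $n$, the source sends the entries of a vector over a finite field of characteristic two, and the relays apply linear maps. Each relay receives at most $n$ symbols and sends at most $n$, and each terminal handles at most $Mn$. The *hidden rate* of $\mathcal Z$ is $1/n$ times the dimension of the space of vectors that $\mathsf D$ can receive while all edges of $\mathcal Z$ carry zero.

The next lemma is standard in secure network coding [8], [11].

**Lemma 1.** *In a layered 1-2-1 network of any depth:*

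*(a) if every set of at most $K$ edges has hidden rate at least $R$ in some linear scheme, then $\mathsf C_s\ge R$;*

*(b) the supremum of the rates of forwarding schemes is $R_{\rm f}$.*

*Proof:* See Appendix A. ∎

## III. Main Results

We begin with the converse. A *cut* $\mathcal C$ is a set of relays that meets every path from $\mathsf S$ to $\mathsf D$. We write $a$ for its number of middle relays, $\mathcal O$ for its set of outer relays, and $b=|\mathcal O|$. We also count $\{\mathsf S\}$ as a cut, with $a=M$ and $\mathcal O=\varnothing$.

**Theorem 1.** *In a three-layer network, every cut satisfies $\mathsf C_s\le a+[b-K]^+$. Moreover, any two cuts $\mathcal C_1,\mathcal C_2$ with $b_2\le K<b_1$ satisfy*
$$\mathsf C_s\le \rho\, a_1+(1-\rho)\,a_2,\qquad\text{where }\rho=\frac{K-b_2}{|\mathcal O_1\setminus\mathcal O_2|}.\tag{5}$$

*Proof:* See Section IV-A. ∎

The first claim is the usual cut-set bound. Taking $\mathcal C_2=\{\mathsf S\}$ and a smallest cut of outer relays as $\mathcal C_1$ gives the bound $M(1-K/H_e)$ in (2). To obtain the converse in (3), let $\mathcal C_2$ consist of the first $j$ middle relays and the in-neighbors of the others. Then form $\mathcal C_1$ by replacing the $j$th middle relay with its in-neighbors.

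We now use Theorem 1 to determine how far the balanced rate can be improved.

**Theorem 2.** *Let $\mu=\min\{M-1,\lfloor K/2\rfloor\}$. Every three-layer network satisfies*
$$R_{\rm b}\le\mathsf C_s\le\gamma R_{\rm b},\qquad\text{where }\gamma=1+\frac{\mu(K-\mu)}{K+1}.\tag{6}$$
*For all $K,M\ge1$, some three-layer network with $H_v\le M$ has $\mathsf C_s=\gamma R_{\rm b}>0$.*

*Proof:* See Section IV-B. ∎

**Example 1.** Let $K=2$ and $M=3$. The middle relay $v_0$ has in-neighbors $u_1,u_2,u_3$, and the middle relay $v_1$ has the single in-neighbor $u_4$. Both are joined to all three relays of $\mathcal L_3$. Here (2) gives only $0\le\mathsf C_s\le1$.

Sending one packet on each of three edge-disjoint paths takes two network uses, and gives the rate $R_{\rm b}=1/2$. If instead each middle relay spreads its traffic evenly over $\mathcal L_3$, the rate is $2/3$. This is optimal, by (5) with $\mathcal C_1=\mathcal L_3$ and $\mathcal C_2=\{v_0,u_4\}$.

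**Remark 1.** Theorem 2 fails with four layers, because keys can then be canceled as in [8]. Take fully connected layers of sizes $K+1,N,1,N$, with $N\ge M=K+1$. Every flow has value at most $1$, so tapping the $K$ most loaded edges out of $\mathsf S$ shows that $R_{\rm f}\le1/(K+1)$.

Now let relay $i$ of the first layer send a symbol $X_{ij}$ to relay $j$ of the second. The latter sends $\sum_iX_{ij}$ to $\mathsf D$ through relay $j$ of the last layer. This is a linear scheme of length $N$. Any $K$ taps miss the edge into some first-layer relay $i$, and then at least $N-K$ of the symbols $X_{ij}$ affect no tapped edge. Hence $\mathsf C_s\ge1-K/N$, and the ratio $\mathsf C_s/R_{\rm f}$ is at least $(K+1)(1-K/N)$.

In the networks that attain (6), forwarding over overlapping paths is still optimal. It is natural to ask whether forwarding is always optimal with three layers, at least up to a constant. Our last result shows that it is not.

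**Theorem 3.** *For every $\eta>0$ and all sufficiently large $K$, there are a three-layer network and a number of beams $M\ge H_v$ such that*
$$R_{\rm f}\le2\qquad\text{and}\qquad \mathsf C_s\ge K^{1/8-\eta}.\tag{7}$$
*The lower bound is achieved by a linear scheme in which the outer relays only forward.*

*Proof:* See Section IV-C. ∎

## IV. Proof of Main Results

### A. Proof of Theorem 1

Fix a code of length $n$. For an outer relay $w$, let $T_w$ be the bits on its terminal edge. For a middle relay $v$, let $T_v$ be the bits that it receives. Each of these has entropy at most $n$. Let $T_{\mathsf S}=T_{\mathcal L_1}$, which has entropy at most $Mn$.

Since the relays are deterministic, $T_{\mathcal L_3}$ is a function of $T_{\mathcal C}$ for every cut $\mathcal C$. For any set $\mathcal R$ of at most $K$ outer relays, decodability and (1) give
$$nR\le\varepsilon+H(W\mid T_{\mathcal R})\le\varepsilon+H(T_{\mathcal L_3}\mid T_{\mathcal R}).\tag{8}$$
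The first claim follows by tapping $\min\{b,K\}$ outer relays of the cut.

For (5), let $\mathcal R$ be the union of $\mathcal O_2$ and a uniformly random subset of $\mathcal O_1\setminus\mathcal O_2$ of size $K-b_2$. Each relay of $\mathcal O_1$ lies in $\mathcal R$ with probability at least $\rho$. For any ordered set $\mathcal B\subseteq\mathcal O_1$ and any random variable $J$, the chain rule gives
$$\mathbb E_{\mathcal R}H(T_{\mathcal B}\mid T_{\mathcal R},J)\le\sum_{w\in\mathcal B}\Pr(w\notin\mathcal R)\,H(T_w\mid T_{\{w'\in\mathcal B:\,w'<w\}},J)\le(1-\rho)H(T_{\mathcal B}\mid J).\tag{9}$$
This is the averaging step of [2, Lemma 1]. We distinguish two cases.

**Case 1: $\mathcal C_2=\{\mathsf S\}$.** By (9),
$$\begin{aligned}\mathbb E_{\mathcal R}H(T_{\mathcal L_3}\mid T_{\mathcal R})&\le(1-\rho)H(T_{\mathcal O_1})+H(T_{\mathcal C_1}\mid T_{\mathcal O_1})\\&=(1-\rho)H(T_{\mathcal C_1})+\rho H(T_{\mathcal C_1}\mid T_{\mathcal O_1})\\&\le n\big((1-\rho)M+\rho a_1\big),\end{aligned}$$
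where the last step uses that $T_{\mathcal C_1}$ is a function of $T_{\mathsf S}$.

**Case 2: $\mathcal C_2$ is a set of relays.** Here we use that there are only three layers. A middle relay outside $\mathcal C_1$ has all its in-neighbors or all its out-neighbors in $\mathcal O_1$, since otherwise some path avoids $\mathcal C_1$. We can therefore partition the middle relays of $\mathcal C_2$ into three sets:

- $\mathcal V^0$, those that lie in $\mathcal C_1$;
- $\mathcal V^-$, those outside $\mathcal C_1$ whose in-neighbors all lie in $\mathcal O_1$;
- $\mathcal V^+$, the rest, whose out-neighbors form a set $\mathcal B\subseteq\mathcal O_1$.

Let $J=T_{\mathcal C_2\setminus\mathcal V^+}$. We obtain
$$\begin{aligned}\mathbb E_{\mathcal R}H(T_{\mathcal L_3}\mid T_{\mathcal R})&\overset{\rm(a)}\le H(T_{\mathcal V^0})+\mathbb E_{\mathcal R}H(T_{\mathcal V^-}\mid T_{\mathcal R})+\mathbb E_{\mathcal R}H(T_{\mathcal B}\mid T_{\mathcal R},J)\\&\overset{\rm(b)}\le n|\mathcal V^0|+(1-\rho)n|\mathcal V^-|+(1-\rho)H(T_{\mathcal B}\mid J)\\&\overset{\rm(c)}\le n|\mathcal V^0|+(1-\rho)n\big(|\mathcal V^-|+|\mathcal V^+|\big)\\&\overset{\rm(d)}\le n\big(\rho a_1+(1-\rho)a_2\big).\end{aligned}$$
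The steps are justified as follows.

- (a) The set $(\mathcal C_2\setminus\mathcal V^+)\cup\mathcal B$ is a cut, and $\mathcal O_2\subseteq\mathcal R$.
- (b) Each of the at most $n|\mathcal V^-|$ bits of $T_{\mathcal V^-}$ is a function of $T_u$ for one fixed $u\in\mathcal O_1$. The last term is bounded by (9).
- (c) $T_{\mathcal B}$ is a function of $T_{\mathcal C_2}=(J,T_{\mathcal V^+})$.
- (d) The three sets have $a_2$ relays in total, and $|\mathcal V^0|\le a_1$.

In both cases, averaging (8) over $\mathcal R$ and letting $n\to\infty$ gives (5). ∎

### B. Proof of Theorem 2

The lower bound in (6) follows from Lemma 1(b).

**1) Two tight cuts.** The largest edge load of a flow equals the largest load of an outer relay. Cap the latter at $\lambda\in[0,1]$. The max-flow min-cut theorem with node capacities gives
$$R_{\rm b}=\max_{\lambda\in[0,1]}\ \min_{\mathcal C}\ \big(a+\lambda(b-K)\big).\tag{10}$$
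Let $\lambda^\star$ be a maximizer, and call a cut *tight* if it attains the minimum at $\lambda^\star$. If $\lambda^\star>0$, some tight cut has $b\ge K$, since otherwise decreasing $\lambda$ would increase the minimum. Similarly, if $\lambda^\star<1$, some tight cut has $b\le K$.

Suppose that $\lambda^\star\in\{0,1\}$, or that a tight cut has $b=K$. Then some tight cut satisfies $R_{\rm b}=a+[b-K]^+$, and Theorem 1 gives $\mathsf C_s=R_{\rm b}$.

Otherwise, $0<\lambda^\star<1$ and there are tight cuts with $b_2<K<b_1$. Then $a_2-a_1=\lambda^\star(b_1-b_2)$ is a positive integer. With $t=b_1-K\ge1$, we have
$$R_{\rm b}-a_1=(a_2-a_1)\frac{t}{b_1-b_2}.\tag{11}$$

**2) The upper bound.** We apply (5) to $(\mathcal C_1,\mathcal C_2)$, using $|\mathcal O_1\setminus\mathcal O_2|\le b_1$. We also apply it to $(\mathcal C_1,\{\mathsf S\})$, using $M-a_1\le(a_2-a_1)M$. Together these give
$$\mathsf C_s-a_1\le(a_2-a_1)\frac{\min\{t+b_2,\ Mt\}}{b_1}.$$
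By (11), this says that $\mathsf C_s-a_1\le g\,(R_{\rm b}-a_1)$, where
$$g=\Big(1-\frac{b_2}{b_1}\Big)\min\Big\{1+\frac{b_2}t,\ M\Big\}.$$
Since $\gamma\ge1$, it suffices to show that $g\le\gamma$.

If $\mu=\lfloor K/2\rfloor$, then $b_1t\ge K+1$ gives
$$g\le\frac{(b_1-b_2)(t+b_2)}{b_1t}=1+\frac{b_2(K-b_2)}{b_1t}\le\gamma.$$
If $\mu=M-1$, let $s=\min\{b_2/t,\mu\}$. Then $b_2/b_1\ge st/(K+t)\ge s/(K+1)$. Since $s\le\mu\le K/2$,
$$g\le\Big(1-\frac s{K+1}\Big)(1+s)=1+\frac{s(K-s)}{K+1}\le\gamma.$$

**3) Tightness.** Let $|\mathcal L_3|=K+1$, and join each of the middle relays $v_0,\dots,v_\mu$ to all of $\mathcal L_3$. Give $v_0$ a set of $K+1$ private in-neighbors, and give every other $v_i$ one private in-neighbor. Then $H_v=\mu+1\le M$.

The cut $\mathcal L_3$ has $(a,b)=(0,K+1)$. The cut formed by $v_0$ and the in-neighbors of $v_1,\dots,v_\mu$ has $(a,b)=(1,\mu)$. By (10),
$$R_{\rm b}\le\max_\lambda\min\{\lambda,\ 1-(K-\mu)\lambda\}=\frac1{K+1-\mu}.$$

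Now send one unit of flow through each middle relay, split evenly over its paths. This is feasible because $\mu+1\le\min\{M,K+1\}$. All paths through an inner edge pass through its outer endpoint, so we may assume that only outer relays are tapped.

If $r\le K$ relays of $\mathcal L_1$ are tapped, then at least $r+1$ relays of $\mathcal L_3$ are not. The untapped flow is therefore at least $f(r+1)/(K+1)$, where $f$ is the flow through the untapped part of $\mathcal L_1$. If $r\le\mu$, then $f\ge\mu+1-r\ge\frac{\mu+1}{r+1}$. If $r>\mu$, then $f\ge1-\frac{r-\mu}{K+1}\ge\frac{\mu+1}{r+1}$. Hence
$$\mathsf C_s\ge R_{\rm f}\ge\frac{\mu+1}{K+1}=\frac{\gamma}{K+1-\mu}\ge\gamma R_{\rm b}.$$
By (6), equality holds throughout. ∎

### C. Proof of Theorem 3

The coding relays will apply a linear map with many pairs of sparse input and output vectors. No single route from an input to an output serves two of these pairs.

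**Lemma 2.** *Let $k\ge4$ and $q\ge k^k$ be powers of two, and put $d=q^k$ and $m=k^{-k}q^{2k-2}$. There are sets $\mathcal X,\mathcal Y$ with $|\mathcal X|+|\mathcal Y|=d$, a matrix $B\in\mathbb F_q^{\mathcal Y\times\mathcal X}$, and subsets $\mathcal X_j\subseteq\mathcal X$ and $\mathcal Y_j\subseteq\mathcal Y$ for $j\in[m]$, such that:*

1. *$B\mathbf 1_{\mathcal X_j}=\mathbf 1_{\mathcal Y_j}\ne0$ for all $j$;*
2. *the sets $\mathcal X_j\times\mathcal Y_j$ are pairwise disjoint;*
3. *$|\mathcal X\setminus\mathcal X_j|\ge d/2$ and $|\mathcal Y_j|\le d/4$ for all $j$.*

*Proof:* See Appendix B. ∎

Let $N=m/d=k^{-k}q^{k-2}$ and $\sigma=mN/2$. Both $m$ and $N$ are powers of two, and $8\le N\le m/4$. For every $K\ge3m^4$, we construct a network with
$$R_{\rm f}\le2\qquad\text{and}\qquad\mathsf C_s\ge N/64.\tag{12}$$
This implies the theorem. Indeed, fix $k$ with $\frac{k-2}{8k-8}>\frac18-\eta$, and let $q$ be the largest power of two for which $3m^4\le K$. Then $N$ is of order $K^{(k-2)/(8k-8)}$ as $K\to\infty$.

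The idea is to make the eavesdropper's best attacks leave $\mathcal X_j$ and $\mathcal Y_j$ untapped at many coding relays, for some $j$. The eavesdropper may also combine several attacks. We arrange the coding relays as the lines of a plane, so that two attacks interact at no more than one of them.

**1) The network.** Identify $[m]$ with $\mathbb F_m$. A *point* is a pair $i=(j,t)\in\mathbb F_m^2$, and $j$ is its *type*. A *line* is a set $\{(j,c_0+c_1j):j\in\mathbb F_m\}$ with $c_0,c_1\in\mathbb F_m$. There are $m^2$ points and $m^2$ lines. Each line has one point of each type, each point lies on $m$ lines, and two points share at most one line.

For each line $\ell$, create a middle relay, called a *coder*. It has private *inputs* in $\mathcal L_1$ indexed by $[N]\times\mathcal X$, and private *outputs* in $\mathcal L_3$ indexed by $[N]\times\mathcal Y$. The inputs and outputs with the same first index form a *copy*, so each coder has $N$ copies. Each output has its own *guard*, which is a new relay of $\mathcal L_1$.

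For a point $i$ of type $j$, consider the $m$ coders of the lines through $i$, and define:

- $\mathcal U_i$, the set of their inputs indexed by $[N]\times(\mathcal X\setminus\mathcal X_j)$;
- $\mathcal Q_i$, the set of their outputs indexed by $[N]\times\mathcal Y_j$;
- $\mathcal A_i$, the union of $\mathcal U_i$ and the guards of $\mathcal Q_i$;
- $\mathcal F_i$, a set of $|\mathcal U_i|+\sigma$ new relays of $\mathcal L_3$.

Since $Nd=m$, Lemma 2 gives, for $i\ne i'$,
$$\frac{m^2}2\le|\mathcal U_i|\le|\mathcal A_i|\le m^2,\quad|\mathcal Q_i|\le\frac{m^2}4,\quad \frac{m^2}2\le|\mathcal F_i|\le2m^2,\quad|\mathcal U_i\cap\mathcal U_{i'}|\le m.\tag{13}$$
So far, $|\mathcal L_3|\le m^3+2m^4\le K$. We add dummy outputs, each with a guard but no coder, until $|\mathcal L_3|=K+\sigma$.

To *connect* $u\in\mathcal L_1$ to $y\in\mathcal L_3$ is to add a middle relay whose only neighbors are $u$ and $y$. Connect each guard to its output. For each point $i$, connect every relay of $\mathcal A_i$ to every relay of $\mathcal F_i$.

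Finally, for each point $i$, add a middle relay, called a *feeder*, with $2K$ private in-neighbors and with out-neighbors $\mathcal F_i$. Set $M=\max\{|\mathcal L_1|,|\mathcal L_3|\}$.

**2) Forwarding.** In *attack $i$*, the eavesdropper taps $\mathcal A_i$ and $\mathcal L_3\setminus(\mathcal Q_i\cup\mathcal F_i)$. The number of taps is
$$|\mathcal U_i|+|\mathcal Q_i|+(K+\sigma)-|\mathcal Q_i|-|\mathcal F_i|=K.$$
This attack meets every connection, because each connection into $\mathcal Q_i\cup\mathcal F_i$ starts in $\mathcal A_i$. A path through the feeder of $i$ avoids only attack $i$.

Consider a path through the coder of $\ell$, from input $(c,u)$ to output $(c',y)$. It avoids attack $i$ only if $i\in\ell$ and $(u,y)\in\mathcal X_j\times\mathcal Y_j$, where $j$ is the type of $i$. By Lemma 2, this determines $j$, and hence $i$.

Thus, each path avoids at most one of the $m^2$ attacks, and it does so only if it uses a coder or a feeder. These $2m^2$ relays carry a total flow of at most $2m^2$. Averaging over the attacks gives $R_{\rm f}\le2$.

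**3) The linear scheme.** The outer relays forward. The following components use disjoint sets of source symbols. Rates are per network use, and the length is chosen to clear all denominators.

- Each copy applies $B$ to its inputs, at rate $1/m$ per input and per output.
- Each connection from a guard to its output carries rate $1/2$.
- Each connection from $\mathcal A_i$ to $\mathcal F_i$ carries rate $1/(4m^3)$.
- Each path through a feeder carries rate $1/(4Km^2)$.

We check the loads with (13). A coder has load at most $Nd/m=1$, and a feeder at most $2K\cdot2m^2/(4Km^2)=1$. An input or a guard lies in at most $m$ of the sets $\mathcal A_i$, so its connections to the sets $\mathcal F_i$ carry at most $1/2$. Its other traffic is also at most $1/2$. An output has load at most $1/2+1/m$, and a relay of $\mathcal F_i$ at most $1/(4m)+1/(2m^2)$. The remaining relays clearly have load at most $1$, so the scheme is feasible.

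**4) Security.** Since the outer relays forward, tapping an inner edge reveals no more than tapping its outer endpoint. Fix a set $\mathcal R$ of at most $K$ tapped outer relays, and let $h$ be its hidden rate. This rate is the sum of the hidden rates of the components. By Lemma 1(a), it suffices to prove that $h\ge N/64$. Suppose that $h<N/64$.

*The budget.* Let $\alpha$ be the number of tapped inputs. Let $\phi_i=|\mathcal F_i\setminus\mathcal R|$ and $\phi=\sum_i\phi_i$. Among the pairs formed by an output and its guard, suppose that $\delta$ have both relays tapped and $\zeta$ have neither. Counting taps gives $\alpha+|\mathcal L_3|+\delta-\zeta-\phi\le K$. An untapped pair contributes $1/2$ to $h$, so $\zeta\le N$. Therefore,
$$\alpha+\delta+\sigma\le\phi+N.\tag{14}$$
Each feeder has at least $K$ untapped in-neighbors, so $h\ge\phi/(4m^2)$. Since $\sigma\ge N$, it follows that
$$\alpha\le\phi<m^2N/16.\tag{15}$$

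*Few points are attacked.* Call a point $i$ *heavy* if $|\mathcal U_i\setminus\mathcal R|\le m^2/4$. Let $\mathcal I$ be the set of heavy points, and let $s=|\mathcal I|$. By (13), a heavy point has $|\mathcal U_i\cap\mathcal R|\ge m^2/4$. If there were $N/2$ heavy points, inclusion–exclusion would give
$$\alpha\ge\frac N2\cdot\frac{m^2}4-\binom{N/2}2m\ge\frac{m^2N}{16},$$
contrary to (15). Hence $s<N/2$.

*Few taps are left over.* Let $r_i=|\mathcal A_i\setminus\mathcal R|$. The connections into the sets $\mathcal F_i$ give $\sum_ir_i\phi_i\le4m^3h$. If $i$ is not heavy, then $r_i>m^2/4$, so $\phi_i\le4r_i\phi_i/m^2$. If $i$ is heavy, then $r_i\le m^2/2\le|\mathcal F_i|$ by (13). Expanding $(|\mathcal F_i|-r_i)(|\mathcal F_i|-\phi_i)\ge0$ then gives
$$\phi_i\le|\mathcal F_i|-r_i+2r_i\phi_i/m^2.$$
Summing over all points, and using $16mh<mN/4$, we obtain
$$\phi\le\sum_{i\in\mathcal I}\big(|\mathcal F_i|-r_i\big)+\frac{mN}4.\tag{16}$$

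Let $g_i$ be the number of untapped guards of $\mathcal Q_i$, and let $\alpha'$ be the number of tapped inputs outside $\bigcup_{i\in\mathcal I}\mathcal U_i$. Then
$$|\mathcal F_i|-r_i=\sigma+|\mathcal U_i\cap\mathcal R|-g_i,\qquad\sum_{i\in\mathcal I}|\mathcal U_i\cap\mathcal R|\le\alpha-\alpha'+\binom s2m.$$
We substitute these into (16), and the result into (14). Since $mN/4+N<\sigma$ and $s<N/2$, we arrive at
$$\alpha'+\delta+\sum_{i\in\mathcal I}g_i<s\sigma+\binom s2m\le\frac34\,smN.\tag{17}$$
The left side is nonnegative, so $s\ge1$.

*Many copies survive.* Each heavy point is the only heavy point on at least $m-s\ge7m/8$ of its lines. The coders of all such lines contain at least $\frac78smN$ copies. Consider one of these copies, and let $i$ be the heavy point on its line, of type $j$. Call the copy *spoiled* if it has a tapped input indexed by $\mathcal X_j$ or a tapped output indexed by $\mathcal Y_j$.

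Such an input lies neither in $\mathcal U_i$ nor in the set $\mathcal U_{i'}$ of another heavy point, so it is counted by $\alpha'$. Such an output lies in $\mathcal Q_i$. It is counted by $\delta$ if its guard is tapped, and by $g_i$ otherwise. Different copies have disjoint inputs and outputs. By (17), fewer than $\frac34smN$ of these copies are spoiled, so at least $mN/8$ are not.

In an unspoiled copy, the input $\mathbf 1_{\mathcal X_j}$ produces the nonzero output $\mathbf 1_{\mathcal Y_j}$, and both vanish on all tapped relays. The copy therefore contributes at least $1/m$ to $h$. This gives $h\ge N/8$, a contradiction. Hence (12) holds. ∎

## Appendix A: Proof of Lemma 1

**Part (a).** We first schedule the scheme. Different hops use different beams, so each hop can be treated separately. Between two layers of relays, the transmissions form a bipartite multigraph of maximum degree at most $n$. By König's edge-coloring theorem, it splits into $n$ matchings.

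At a terminal, list the at most $Mn$ transmissions edge by edge, and assign them cyclically to the $n$ slots. No slot receives more than $M$ transmissions, or two on the same edge. Pipelining many blocks makes the delay between hops negligible.

We now add secrecy. Extend the field until it has more elements than there are sets $\mathcal Z$. This changes neither dimensions nor rates. Let $X$ be the source vector. Let $\mathcal D$ and $\mathcal E_{\mathcal Z}$ be the spaces of linear forms in $X$ that are known to $\mathsf D$ and seen on $\mathcal Z$, respectively. The assumption says that $\dim(\mathcal D+\mathcal E_{\mathcal Z})-\dim\mathcal E_{\mathcal Z}\ge r$, where $r=\lceil nR\rceil$.

Choose $w_1,\dots,w_r\in\mathcal D$ in turn so that $w_i\notin\mathcal E_{\mathcal Z}+\mathrm{span}(w_1,\dots,w_{i-1})$ for every $\mathcal Z$. This is possible because each excluded space meets $\mathcal D$ in a proper subspace, and there are too few of them to cover $\mathcal D$.

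The source draws $X$ uniformly subject to $(w_1(X),\dots,w_r(X))=W$. Then $\mathsf D$ recovers $W$. Moreover, $X$ is uniform, and so $W$ is independent of each $T_{\mathcal Z}$.

**Part (b).** The linear program for $R_{\rm f}$ has a rational optimum $x$. Sending $nx_p$ separate symbols along each path $p$ and applying part (a) achieves $R_{\rm f}$.

Conversely, take a forwarding scheme of length $n$. For each bit sent by $\mathsf S$ that has a copy reaching $\mathsf D$, fix the path of one such copy. Different source bits use different transmissions, so the path counts divided by $n$ form a flow $x$. The eavesdropper learns each bit whose path meets $\mathcal Z$. As in (8), we get $nR\le\varepsilon+n\sum_{p\cap\mathcal Z=\varnothing}x_p$ for every $\mathcal Z$, and hence $R\le R_{\rm f}+\varepsilon/n$. ∎

## Appendix B: Proof of Lemma 2

We use the classical fact that lines are parity checks of Reed–Muller codes. Fix $\mathcal S\subseteq\mathbb F_q$ with $|\mathcal S|=q/k$. Let $\mathcal Y=\mathcal S^k$ and $\mathcal X=\mathbb F_q^k\setminus\mathcal Y$. For $y\in\mathcal Y$, define
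$$P_y(z)=\prod_{i=1}^k\ \prod_{s\in\mathcal S\setminus\{y_i\}}\frac{z_i-s}{y_i-s}.$$
This polynomial equals $1$ at $y$ and vanishes on the rest of $\mathcal Y$. Its degree is $q-k\le q-2$. Set $B_{y,u}=P_y(u)$ for $u\in\mathcal X$.

Since $\sum_{t\in\mathbb F_q}t^e=0$ for $0\le e\le q-2$, the values of $P_y$ sum to zero on every affine line $\Lambda$ of $\mathbb F_q^k$. In characteristic two, this says that
$$B\mathbf 1_{\Lambda\cap\mathcal X}=\mathbf 1_{\Lambda\cap\mathcal Y}.$$

Each element of $\mathcal Y$ lies on at least $q^{k-1}$ affine lines, and each line has $q$ elements. Hence at least $(q/k)^kq^{k-2}=m$ lines meet $\mathcal Y$. Choose $m$ of them, $\Lambda_1,\dots,\Lambda_m$, and put $\mathcal X_j=\Lambda_j\cap\mathcal X$ and $\mathcal Y_j=\Lambda_j\cap\mathcal Y$.

Property 1 is the identity above. Property 2 holds because two distinct elements of $\mathbb F_q^k$ lie on exactly one line. Property 3 follows from $|\mathcal Y|\le d/4$ and $|\Lambda_j|=q\le d/4$. ∎
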